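# With a Lipschitz Hessian, Gluon-MVR-2 Has Large-Batch Exponent 11/6 in the Euclidean Norm and 2 in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Rammal, Kovalev and Richtárik add momentum variance reduction (MVR) to the Muon-type optimizer Gluon in three ways. In the large-batch limit of exact gradients, each of their guarantees gives $O(\epsilon^{-2})$ iterations to reach an $\epsilon$-stationary point. We determine how far this can be improved when the Hessian is Lipschitz. We consider one layer and constant parameters, and allow the output to be any average of the iterates.

In the spectral norm, on matrices of size at least $2\times7$, no improvement is possible. In the Euclidean norm, in dimension at least 7, Gluon-MVR-1 and Gluon-MVR-3 also need $\Omega(\epsilon^{-2})$ iterations, but the complexity of optimally tuned Gluon-MVR-2 is $\Theta(\epsilon^{-11/6})$. In both norms, our upper and lower bounds match for every momentum parameter. The $\epsilon^{-11/6}$ upper bound extends, with norm-dependent constants, to all norms whose dual is $C^4$ away from the origin. If the noise is almost surely bounded and Lipschitz, it is attained with $O(\epsilon^{-3}\log(1/\epsilon))$ samples in total.

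## 1 INTRODUCTION

Large networks are trained with large batches, so the number of iterations matters as well as the number of samples. Muon (Jordan et al., 2024) and its generalization Gluon (Riabinin et al., 2025) take steps of fixed length, in a direction obtained from the momentum by a linear minimization oracle (LMO). Qian et al. (2025) combine these steps with the MVR estimator of Cutkosky and Orabona (2019). Their methods, Gluon-MVR-1/2/3, solve
$$\min_{X\in\mathcal S}\ \{f(X):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(X)]\}$$
to stationarity $\epsilon$ with $O(\epsilon^{-3})$ samples. However large the batch, their iteration bounds remain of order at least $\epsilon^{-2}$.

Gluon-MVR-2 applies a second momentum, with decay $1-\alpha$, to the MVR estimator. It performs best in their large-batch experiment. In their analysis, however, the second momentum adds an error $L\eta/\alpha$, where $L$ is the smoothness constant and $\eta$ the step size. We ask whether it can reduce the number of iterations, and by how much. Table 1 gives the answer for objectives with a Lipschitz Hessian.

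**Table 1.** Worst-case iterations with exact gradients, the best constant step size and an averaged output. Every entry is tight up to absolute constants. Here $T=\Delta\sqrt H\,\epsilon^{-3/2}$ and $\kappa=L/\sqrt{H\epsilon}$, as in Section 2.

| Method | Euclidean norm | Spectral norm |
|---|---|---|
| Gluon-MVR-1 and Gluon-MVR-3 | $T\kappa=L\Delta\epsilon^{-2}$ | $T\kappa$ |
| Gluon-MVR-2, given $\alpha$ | $T(\kappa\sqrt\alpha+1/\alpha)$ | $T(\kappa+1/\alpha)$ |
| Gluon-MVR-2, best $\alpha$ | $T\kappa^{2/3}=L^{2/3}H^{1/6}\Delta\epsilon^{-11/6}$ | $T\kappa$ |

**Related Work.** Oracle lower bounds for variance reduction are due to Arjevani et al. (2020, 2023) and Fradin et al. (2025). Hübler et al. (2026) and Zhang and Lin (2026) prove sample lower bounds in the spectral norm. These results do not determine the number of large-batch iterations under a Lipschitz Hessian.

For normalized and LMO-based methods, a Lipschitz Hessian has been used to lower the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-3.5}$ (Cutkosky and Mehta, 2020; Kovalev, 2025; Zhang and Lin, 2026). The resulting iteration bounds are still of order at least $\epsilon^{-2}$. Other Euclidean first-order methods reach the exponent $7/4$, using negative-curvature steps, restarts or optimistic online learning (Carmon et al., 2017; Li and Lin, 2023; Cutkosky et al., 2023). See Zhang et al. (2026) for oracle lower bounds in that setting.

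The work closest to our upper bound is Okamura et al. (2024), who obtain $\epsilon^{-7/4}$ for the heavy-ball differential equation with an averaged output. Our results show that the discrete normalized iteration accelerates, but by strictly less.

Several of our tools have earlier sources.

- Comparing an average of gradients with the gradient at the average is standard in the work above.
- The dual norm of the momentum serves as a kinetic energy in Chen et al. (2024).
- Our correction of the discretization error is inspired by modified energies for symplectic integrators (Hairer et al., 2006).
- Goujaud et al. (2023) use cycles to rule out acceleration of the unnormalized heavy-ball method. Gonon et al. (2026) study obstructions caused by Muon's fixed step length on quadratics.
- We construct periodic orbits as in relay control (Tsypkin, 1984), and fit an objective to a prescribed trajectory as in Cartis et al. (2010).

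**Contributions.** For one layer, constant parameters and a Lipschitz Hessian, we prove the following.

i) We establish the lower bounds in Table 1, for every step size and every point in the convex hull of the iterates. The examples have at most seven variables, are noiseless, and use the standard momentum initialization.

ii) We prove matching upper bounds. For norms with a smooth dual, the error $L\eta/\alpha$ is replaced by $\sqrt\alpha L\eta+H\eta^2/\alpha^2$, up to a transient term. The iteration of Gluon-MVR-2 is unchanged, and only the output is averaged.

iii) For such norms, and almost surely bounded and Lipschitz noise, we show that Gluon-MVR-2 needs only $O(\epsilon^{-11/6})$ iterations and $\tilde O(\epsilon^{-3})$ samples at the same time.

## 2 GLUON-MVR WITH A LIPSCHITZ HESSIAN

Let $\mathcal S$ be a finite-dimensional space with Euclidean norm $|\cdot|$. The algorithm uses a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$.

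**Assumption 1.** We have $f(X^0)-\inf f\le\Delta$, and for all $X,Y,W\in\mathcal S$,
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|,\qquad \|(\nabla^2f(X)-\nabla^2f(Y))W\|_\star\le H\|X-Y\|\,\|W\|.$$

The first Lipschitz condition is Assumption 5 of Qian et al. with one layer and $L^1=0$. The second is additional. Throughout, we write
$$T:=\frac{\Delta\sqrt H}{\epsilon^{3/2}},\qquad\kappa:=\frac{L}{\sqrt{H\epsilon}},\qquad\text{and assume}\quad\kappa\ge1,\quad T\ge C_0\,\kappa\ln(2\kappa),\tag{1}$$
where $C_0$ is a large absolute constant. For fixed $L,H,\Delta>0$, this holds for all small $\epsilon$.

> **Algorithm 1: Gluon-MVR-1/2/3 on one layer (Qian et al., 2025)**
>
> **Input:** $X^0$, step size $\eta>0$, and $\alpha,q\in(0,1]$. Put $\beta=1-\alpha$ and $M^0=g^0=\nabla f_{\xi^0}(X^0)$.
>
> **For** $k=1,\dots,K$:
>
> 1. Choose $X^k\in\arg\min\{\langle M^{k-1},X\rangle:\|X-X^{k-1}\|\le\eta\}$.
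> 2. Draw $\xi^k$ and put $d^k=\nabla f_{\xi^k}(X^k)-\nabla f_{\xi^k}(X^{k-1})$.
> 3. Put $g^k=(1-q)(g^{k-1}+d^k)+q\nabla f_{\xi^k}(X^k)$.
> 4. Put $M^k=g^k$ (MVR-1), or $M^k=\beta M^{k-1}+\alpha g^k$ (MVR-2), or $M^k=\beta(M^{k-1}+d^k)+\alpha g^k$ (MVR-3).

With exact gradients, $g^k=\nabla f(X^k)$ for every $q$. Gluon-MVR-2 then coincides with Gluon:
$$M^0=\nabla f(X^0),\qquad M^k=\beta M^{k-1}+\alpha\nabla f(X^k).\tag{2}$$
In the other two variants, induction gives $M^k=\nabla f(X^k)$. Their correction cancels the momentum, so both reduce to the case $\alpha=1$ of (2).

## 3 LOWER BOUNDS FOR GLUON-MVR-1/2/3

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let (1) hold, and fix $\eta>0$ and $\alpha\in(0,1]$. Suppose that either*

1. *$\mathcal S=\mathbb R^d$ has the Euclidean norm, $d\ge7$, and $K\le cT(\kappa\sqrt\alpha+1/\alpha)$; or*
2. *$\mathcal S=\mathbb R^{d_1\times d_2}$ has the spectral norm, $d_1\ge2$, $d_2\ge7$, and $K\le cT(\kappa+1/\alpha)$.*

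*Then there is a function satisfying Assumption 1 on which Gluon-MVR-2 with exact gradients has*
$$\|\nabla f(X)\|_\star>\epsilon\qquad\text{for all }X\in\operatorname{conv}\{X^0,\dots,X^K\}.$$
*This holds however ties in the LMO are broken.*

Noiseless instances satisfy the variance and Hessian-variance assumptions of Qian et al., so the theorem applies at every batch size. Taking $\alpha=1$, or minimizing over $\alpha$, gives the following.

**Corollary 1.** *In both settings of Theorem 1, Gluon-MVR-1 and Gluon-MVR-3 need $\Omega(L\Delta\epsilon^{-2})$ iterations in the worst case, for every choice of constant parameters. So does Gluon-MVR-2 in the spectral norm. In the Euclidean norm, Gluon-MVR-2 needs $\Omega(L^{2/3}H^{1/6}\Delta\epsilon^{-11/6})$ iterations.*

We describe the examples informally here and give the proofs in Appendix A.

**The helix.** The term $T/\alpha$ comes from a helical trajectory. The gradient stays large, but it mostly turns the momentum, so the objective decreases slowly.

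**The valley.** The other term comes from a valley with transverse curvature $L$ and slope of order $\epsilon$. A transverse oscillation with half-period $N$ has energy of order $L\eta^2N^2$. Momentum decay removes a fraction $\alpha N$ of it in each half-period. An abrupt reversal can inject $L\eta^2N$, so oscillations up to $N\approx\alpha^{-1/2}$ sustain themselves. They use most of each step and slow the motion along the valley.

Near a reversal, the momentum changes by about $\sqrt\alpha L\eta$ per step. In the Euclidean norm, a slope larger than this rounds off the reversal, and the oscillation dies. In the spectral norm, reversals remain abrupt.

## 4 UPPER BOUNDS FOR GLUON-MVR-2

The acceleration uses the following property of the norm.

**Assumption 2.** The function $h=\|\cdot\|_\star$ is $C^4$ away from the origin. For some $\Lambda\ge1$ and all $S\ne0$,
$$|S|\le h(S)\le\Lambda|S|,\qquad|D^3h(S)|\le\Lambda|S|^{-2},\qquad|D^4h(S)|\le\Lambda|S|^{-3}.$$

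The Euclidean norm satisfies this with an absolute $\Lambda$. By homogeneity, any norm with a $C^4$ dual satisfies it after rescaling. An example is
$$h(S)=\operatorname{tr}\big[(SS^\top+\mu^2|S|^2I)^{1/2}\big],\qquad\mu>0,$$
for which $\Lambda$ depends on $\mu$ and the matrix size. The corresponding primal norm tends to the spectral norm as $\mu\to0$.

We average the iterates with the same weights as the gradients:
$$\bar X^0=X^0,\qquad\bar X^k=\beta\bar X^{k-1}+\alpha X^k.$$

**Theorem 2.** *Let Assumption 1 hold and run Gluon-MVR-2 with exact gradients. Let $\hat k$ minimize $\|M^k\|_\star$ over $0\le k\le K$.*

*1. For every norm,*
$$\|\nabla f(\bar X^{\hat k})\|_\star\le\frac{2\Delta}{\eta K}+\frac{L\eta}{2\alpha^2K}+\frac{L\eta}{2}+\frac{4H\eta^2}{\alpha^2}.$$

*2. Under Assumption 2, there is $C=C(\Lambda)$ such that for $K\ge C/\alpha$,*
$$\|\nabla f(\bar X^{\hat k})\|_\star\le C\left(\frac{\Delta}{\eta K}+\frac{L\eta}{\alpha^2K}+\sqrt\alpha\,L\eta+\frac{H\eta^2}{\alpha^2}\right).$$

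Part 2 is false for the iterates themselves. On $f(x)=Lx^2/2$ with $x^0=\eta/2$, all iterates lie in $\eta(\frac12+\mathbb Z)$ if ties are broken by full steps, so their gradients are at least $L\eta/2$ in absolute value.

### 4.1 Choices of Parameters for Gluon-MVR-2

In parts 1 and 2 respectively, take
$$\eta=c\min\Big\{\frac\epsilon L,\ \alpha\sqrt{\frac\epsilon H}\Big\}\qquad\text{and}\qquad\eta=c\min\Big\{\frac{\epsilon}{L\sqrt\alpha},\ \alpha\sqrt{\frac\epsilon H}\Big\},$$
with $c$ small. Let $K$ be a large multiple of $\Delta/(\eta\epsilon)$. By (1), $L\eta^2/\alpha^2\le L\epsilon/H\le\Delta$, so the second term of each bound is at most the first. Also $\alpha K$ is at least a large multiple of $T\ge1$. This proves the following.

**Corollary 2.** *Under Assumption 1 and (1), Gluon-MVR-2 with exact gradients reaches $\|\nabla f(\bar X^{\hat k})\|_\star\le\epsilon$ in $O(T(\kappa+1/\alpha))$ iterations in any norm. Under Assumption 2, $O_\Lambda(T(\kappa\sqrt\alpha+1/\alpha))$ iterations suffice. For $\alpha=\kappa^{-2/3}$, the latter bound is $O_\Lambda(L^{2/3}H^{1/6}\Delta\epsilon^{-11/6})$.*

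Together with Theorem 1, this proves Table 1. The MVR estimator makes the same iteration exponent attainable with a moderate batch.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose the noise $\zeta_\xi=\nabla f_\xi-\nabla f$ has mean zero and almost surely satisfies*
$$|\zeta_\xi(X)|\le\sigma,\qquad|\zeta_\xi(X)-\zeta_\xi(Y)|\le\delta\|X-Y\|\qquad\text{for all }X,Y.$$
*There are $c,C>0$, depending only on $L,H,\Delta,\sigma,\delta,\Lambda$, such that the following holds for all small $\epsilon$. Run Gluon-MVR-2 with $B$ independent samples per iteration and*
$$\alpha=\epsilon^{1/3},\qquad\eta=q=c\,\epsilon^{5/6},\qquad K=\lceil C\epsilon^{-11/6}\rceil,\qquad B=\lceil C\epsilon^{-7/6}\ln(1/\epsilon)\rceil.$$
*Let $\hat k$ minimize $\|M^k\|_\star$ over $\lceil2q^{-1}\ln(1/\epsilon)\rceil\le k\le K$. Then $\|\nabla f(\bar X^{\hat k})\|_\star\le\epsilon$ with probability at least $1-\epsilon$.*

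The total number of samples is $O(\epsilon^{-3}\ln(1/\epsilon))$. By Corollary 1, in the Euclidean norm no batch size gives Gluon-MVR-1 or Gluon-MVR-3 this iteration count.

### 4.2 Scope of the Results

The noise conditions of Theorem 3 are stronger than the mean-square conditions of Qian et al. The hard functions in Theorem 1 depend on $\eta$ and $\alpha$. The theorem does not cover parameter schedules, restarts, Nesterov momentum, weight decay or inexact orthogonalization. All our statements are worst-case statements, and we do not claim that they explain the language-model experiments.

# Supplementary Materials

## A PROOFS FOR THE LOWER BOUNDS

### A.1 Normalization

All constants in this appendix are absolute. Translating $f$ lets us choose $X^0$ freely. Replacing $f$ by $Af(\cdot/R)$, $X^0$ by $RX^0$ and $\eta$ by $R\eta$ multiplies the iterates by $R$. We may therefore assume $\epsilon=H=1$, $L=\kappa$ and $\Delta=T$.

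Call $f$ *hard for $K$ steps* if:

- its second derivatives are $O(\kappa)$ and its third derivatives are $O(1)$;
- $f(X^0)-\inf f=O(T)$;
- $\|\nabla f\|_\star\ge1/4$ on $\operatorname{conv}\{X^0,\dots,X^K\}$.

It suffices to construct hard functions for every $\eta$ and $\alpha$. Indeed, we can apply the construction with a small multiple of $T$, and then rescale with $A=8R$ and a large constant $R$. Each example depends on at most seven entries, so its derivative bounds hold in either norm up to constants.

A Euclidean example on $\mathbb R^7$ is also a spectral example when placed in the first row. Every row of a feasible spectral step has Euclidean length at most $\eta$. Hence, if $M\ne0$ is supported on the first row, that row of every LMO step is the corresponding Euclidean step.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
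$$\chi(z)=-\int_0^z(1-\theta(s-T))\,ds.$$
Then $\chi'=-1$ on $(-\infty,T]$ and $\chi\ge-T-1$. Since $z$ moves by at most $\eta$ per step,
$$\chi\text{, started at }z=0\text{, is hard for }\lfloor T/\eta\rfloor\text{ steps.}\tag{3}$$

### A.2 The Helix

**Lemma 1.** *In Euclidean $\mathbb R^7$, there is a function that is hard for $\lfloor T/(2\alpha)\rfloor$ steps. If $\eta\ge1$, there is one that is hard for any number of steps.*

*Proof.* Suppose first that $\eta\ge1$. Put $\nu=2\pi\lceil\eta\rceil/\eta\in[2\pi,4\pi]$ and
$$f(x,w)=\nu^{-1}\sin(\nu x)(1+\sin\nu w).$$
Then $\nabla f(x,0)=(\cos\nu x,\sin\nu x)$. From the origin, the iterates are $(-k\eta,0)$, and the gradient has norm one on their convex hull.

If $\eta\le2\alpha$, use (3). It remains to treat $2\alpha<\eta<1$.

**The trajectory.** Put $t=\eta/\sqrt2$, $a=\alpha/t<1$ and $a'=-t^{-1}\ln\beta\in[a,2a]$. Define
$$A(z)=\frac1a\exp\Big(-a'\int_0^z\theta(s-2)\,ds\Big),\qquad\Pi(z)=\big(A(z),\ \theta(z)\cos z,\ \theta(z)\sin z\big),\qquad v=\frac\Pi{|\Pi|}.$$
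We have $1\le|\Pi|\le2/a$. The derivatives of $\Pi$ of each fixed positive order are $O(1)$, and hence so are those of $|\Pi|$ and $v$. Let
$$(\mathsf DF)(z)=\frac{F(z)-\beta F(z-t)}{t}=\frac{F(z)-F(z-t)}{t}+aF(z-t),$$
and put $p=\mathsf D\Pi$ and $p_0=\mathsf D|\Pi|$. These two functions and their first three derivatives are $O(1)$.

For $z\le2$, the first component of $p$ equals $1$. For $z\ge2$, its last two components have norm $|1-\beta e^{-it}|/t\ge\beta\sin(t)/t\ge1/4$. Thus $|p|\ge1/4$ everywhere.

Let $z_k=kt$ for $k\in\mathbb Z$. The midpoint rule gives
$$c_k:=v(z_k)-\frac1t\int_{z_k}^{z_{k+1}}v(z-t/2)\,dz=O(t^2).$$
Define $Y:\mathbb R\to\mathbb R^3$ by
$$Y(0)=0,\qquad Y'(z)=v(z-t/2)+\sum_kc_k\,\theta'(z/t-k).$$
Then $Y',Y'',Y'''=O(1)$ and $Y(z_{k+1})-Y(z_k)=t\,v(z_k)$.

**The objective.** Put $Z=T/a$. For a constant $C_1$ chosen below, define $\phi$ by $\phi(0)=0$ and
$$\phi'(z)=\theta(z+1)\,\theta(Z+1-z)\Big[-p_0(z)-\langle p(z),Y'(z)\rangle+C_1t^2\sum_k\theta'(z/t-k)\Big].$$
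For $(y,z,w)\in\mathbb R^3\times\mathbb R\times\mathbb R^3$, let
$$f(y,z,w)=\phi(z)-\sum_{i=1}^3p_i(z)\sin\big(y_i-Y_i(z)\big)(1+\sin w_i).$$
Its second and third derivatives are $O(1)$. On $\{w=0\}$ we have $(\partial_{y_i}f)^2+(\partial_{w_i}f)^2=p_i^2$, so $|\nabla f|\ge1/4$ on that subspace.

For $0\le z_k\le Z$, the gradient at $(Y(z_k),z_k,0)$ is $-(p(z_k),p_0(z_k),0)$. We claim that, from the origin and for $k\le Z/t=T/\alpha$,
$$X^k=(Y(z_k),z_k,0),\qquad M^k=-a\big(\Pi(z_k),|\Pi(z_k)|,0\big).$$
This holds at $k=0$ because $\Pi$ is constant on $(-\infty,0]$. If it holds at $k$, the next step is $t(v(z_k),1,0)$, which gives $X^{k+1}$. The formula for $M^{k+1}$ follows from (2), the definition of $\mathsf D$, and $\alpha=at$. In particular, these iterates lie in $\{w=0\}$.

**The initial gap.** Write $\tilde z=z-t/2$. For $F=\Pi$ and $F=|\Pi|$,
$$\mathsf DF(z)=F'(\tilde z)+aF(\tilde z)+O(t^2+a).$$
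Since $Y'(z)=v(\tilde z)+O(t^2)$ and $\langle\Pi',v\rangle=|\Pi|'$, we obtain
$$p_0(z)+\langle p(z),Y'(z)\rangle=2\big(|\Pi|'+a|\Pi|\big)(\tilde z)+O(t^2+a).$$
For $\tilde z\ge3$, we have $|\Pi|^2=1+A^2$ and $A'=-a'A$. Therefore
$$|\Pi|'+a|\Pi|=\frac{a-(a'-a)A^2}{|\Pi|}\le a.$$
The function $\sum_k\theta'(z/t-k)$ is nonnegative and has mean one on each interval $[z_k,z_{k+1}]$. For large $C_1$, its contribution to $\phi$ compensates the $O(t^2)$ term. Hence $\inf\phi\ge-O(1+aZ)=-O(T)$. The rest of $f$ is $O(1)$. ∎

### A.3 Three Lemmas on the Valley

From now on, let $\eta<1$ and $\alpha\ge1/\kappa$. Put $N=\lfloor\alpha^{-1/2}\rfloor$, so that
$$\tfrac14\le\alpha N^2\le1,\qquad N\le\sqrt\kappa.$$
In both norms, the transverse motion in the valley will have the form
$$\mathsf y_{k+1}=\mathsf y_k-\varphi(P_k),\qquad P_{k+1}=\beta P_k+\mathsf y_{k+1},\tag{4}$$
with $|\varphi|\le1$. Write $V_k=P_k-P_{k-1}$, so that $\mathsf y_k=\alpha P_k+\beta V_k$. The state $(P_k,V_k)$ then evolves by the map
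$$F(P,V)=\big(P+\beta V-\varphi(P),\ \beta V-\varphi(P)\big).$$
The initialization $M^0=\nabla f(X^0)$ will mean $\mathsf y_0=\alpha P_0$, which is represented by $V_0=0$.

Call a sequence $(\omega_k)_{k\in\mathbb Z}$ *antiperiodic* if $\omega_{k+N}=-\omega_k$. For such a sequence, define
$$\mathsf y_k=\frac12\sum_{j=0}^{N-1}\omega_{k+j},\qquad(\mathcal G\omega)_k=\frac1{1+\beta^N}\sum_{j=0}^{N-1}\beta^j\mathsf y_{k-j}.$$
Direct substitution shows that $\mathsf y$ and $P=\mathcal G\omega$ solve (4) with $\omega_k$ in place of $\varphi(P_k)$. Moreover,
$$\max_k|(\mathcal G\omega)_k|\le\frac N2\sum_{j=0}^{N-1}|\omega_j|.\tag{5}$$

**Lemma 2.** *Let $0\le m\le N/2$ be an integer and put $r=N-m$. Let $\omega$ be antiperiodic, with $\omega_k=1$ for $0\le k<r$ and $\omega_k=0$ for $r\le k<N$. Put $P^{(m)}=\mathcal G\omega$ and $b_m=mr/(2+2\beta^N)$. Then*
$$P^{(m)}_k\ge b_m+\frac r8+\frac{k(r-1-k)}2\quad(0\le k<r),\qquad|P_k^{(m)}|\le b_m-\frac r8\quad(r\le k<N).$$

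*Proof.* Here $\mathsf y_k=r/2-k$ for $0\le k\le r$, and $\mathsf y_k=-r/2$ for $r\le k\le N$. The sums $Q_k=\sum_{j<N}\mathsf y_{k-j}$ satisfy $Q_k-Q_{k-1}=2\mathsf y_k$ and $Q_{-1}=-Q_{N-1}=(m-1)r/2$. Hence
$$Q_k=\frac{(m+1)r}2+k(r-1-k)\quad(0\le k<r),\qquad|Q_k|\le\frac{(m-1)r}2\quad(r\le k<N).$$
Since $1-\beta^j\le\alpha j$,
$$\big|(1+\beta^N)P_k^{(m)}-Q_k\big|\le\frac r2\cdot\frac{\alpha N(N-1)}2\le\frac r4.$$
The claims follow from $1+\beta^N\le2$. ∎

**Lemma 3.** *There are constants $c_1,c_2,C_2>0$ such that the following holds. Let $\varphi(P)=P/\sqrt{P^2+b^2}$ with $1/\kappa\le b\le c_1N$. Then $F$ has a nonzero antiperiodic orbit with $|\bar P_k|\le N^2/2$. Every forward orbit starting within distance $c_2\kappa^{-C_2}$ of $(\bar P_0,\bar V_0)$ satisfies $|P_k|\ge N/32$ for all $k\ge0$.*

*Proof.* **Existence.** Put $j_k=\min\{k,N-1-k\}$. Lemma 2 gives $P_k^{(0)}\ge N(1+j_k)/8$ for $0\le k<N$. Consider the cube of antiperiodic sequences $P$ with $\max_k|P_k-P_k^{(0)}|\le N/16$. On this cube $P_k\ge N(1+j_k)/16$ for $0\le k<N$, so
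$$\sum_{k=0}^{N-1}|1-\varphi(P_k)|\le\sum_{k=0}^{N-1}\frac{b^2}{2P_k^2}=O(b^2/N^2).$$
By (5), the map $P\mapsto\mathcal G\varphi(P)$ sends the cube into itself when $c_1$ is small. Brouwer's theorem gives a fixed point $\bar P$. It is an orbit, and $|\bar P_k|\le N^2/2$ by (5).

**Linear stability.** The numbers $\gamma_k=\varphi'(\bar P_k)=b^2(\bar P_k^2+b^2)^{-3/2}$ are $N$-periodic. Put $\gamma=N\sum_{k<N}\gamma_k$. The bounds on $\bar P$ give $\gamma=O(b^2/N^2)$ and $\gamma=\Omega(b^2N^{-6})=\Omega(\kappa^{-5})$. For small $c_1$ we have $\gamma\le1/4$.

The Jacobian at step $k$ is
$$E-\gamma_k\mathbf 1e_1^\top,\qquad E=\begin{pmatrix}1&\beta\\0&\beta\end{pmatrix},\qquad\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix}.$$
For $0\le j<N$, we have $e_1^\top E^j\mathbf 1=1+\beta+\dots+\beta^j\le N$. For $j=N-1$, this sum is at least $N/2$. Expanding in the $\gamma_k$ shows that every product of at most $N$ consecutive Jacobians has norm $O(Ne^\gamma)=O(N)$.

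Let $\Phi$ be the product of $N$ consecutive Jacobians. Then $\det\Phi=\beta^N$. In the expansion of its trace, the constant term is $1+\beta^N$ and the linear term lies in $[-\gamma,-\gamma/2]$. The other terms total at most $e^\gamma-1-\gamma\le\gamma^2$ in absolute value. Thus
$$\operatorname{tr}\Phi=1+\beta^N-\vartheta,\qquad\gamma/4\le\vartheta\le1/2.$$
Nonreal eigenvalues have modulus $\beta^{N/2}\le1-\alpha/2$. Real eigenvalues $\lambda_1,\lambda_2$ are nonnegative, have sum less than 2, and satisfy $(1-\lambda_1)(1-\lambda_2)=\vartheta$. They are therefore at most $1-\vartheta$. In both cases the spectral radius is at most $1-\mu$, where $\mu=\min\{\alpha/2,\gamma/4\}=\Omega(\kappa^{-5})$.

**Nonlinear stability.** The Schur form gives $\|\Phi^j\|\le(1-\mu)^j+j\|\Phi\|(1-\mu)^{j-1}$. Consequently, the norms of the linearized transition matrices from times $i\le k$ to time $k$ sum to at most some $\Theta=O(N^4/\mu^2)$, uniformly in $k$.

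Let $x_k$ be the deviation of a state from the periodic orbit. Since $|\varphi''(P)|\le3/P^2$, variation of constants gives
$$|x_k|\le\Theta\Big(|x_0|+O\big(\max_{i<k}|x_i|^2\big)\Big),$$
provided that the earlier deviations are at most $1/32$. If $|x_0|$ is at most a small multiple of $\Theta^{-2}$, induction yields $|x_k|\le2\Theta|x_0|\le1/32$ for all $k$. Hence $|P_k|\ge N/16-1/32\ge N/32$. ∎

A periodic orbit need not contain a state with $V=0$. The next lemma uses area contraction to show that such a state nevertheless leads close to it.

**Lemma 4.** *Let $\beta>0$, and let $\varphi$ be $C^1$ with $|\varphi|\le1$ and $P\varphi(P)\ge0$. Let $U\subset\{|P|\le N^2\}$ be a disc of area $|U|\le1$, and put*
$$n=6N+1+\big\lceil\alpha^{-1}\ln(64N^3/|U|)\big\rceil.$$
*Consider the orbit that is at the center of $U$ at time $0$. Suppose that its $V_k$ takes both strict signs in every block of $2N$ consecutive times in $[-n,0]$. Then $F^j(P,0)\in U$ for some $0\le j\le n$ and some $|P|\le17N^2$.*

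*Proof.* The map $F$ is a diffeomorphism with Jacobian determinant $\beta$. Consider all orbits that lie in $U$ at time $0$. Call $j$ *free* if $V_{-j}\ne0$ on all of them. By connectedness, $V_{-j}$ then has the same sign on all of them.

Suppose $0,\dots,j$ are free. On each orbit, every block of $4N$ times in $[-j,0]$ contains a $k$ with $V_k>0>V_{k+1}$. There $\varphi(P_k)=\beta V_k-V_{k+1}>0$, so $P_k>0$. Similarly, the block contains a time with $P_k<0$.

Suppose that all of $0,\dots,n$ are free. The positive and negative parts of $V$ grow by at most one per step, so $|V_k|\le2N$ for $-n+2N\le k\le0$. The sign changes of $P$ then give $|P_{-n+6N}|\le8N^2$. Thus $F^{-(n-6N)}(U)$ lies in a rectangle of area $64N^3$. But its area is
$$\beta^{-(n-6N)}|U|\ge e^{\alpha(n-6N)}|U|>64N^3,$$
a contradiction.

Let $j\le n$ be the least index that is not free, and take an orbit with $V_{-j}=0$. Then $|V_{-j+i}|\le i$ and $|P_{-j+i}-P_{-j}|\le i^2$. If $j\ge4N$, then $P$ takes both signs during the next $4N$ steps, so $|P_{-j}|\le16N^2$. Otherwise $|P_{-j}|\le|P_0|+16N^2\le17N^2$. ∎

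### A.4 Proof of Theorem 1

Lemma 1 gives the bound $\Omega(T/\alpha)$ in both norms. This proves the theorem if $\alpha<1/\kappa$, and the same lemma settles $\eta\ge1$. We may therefore use the setting of Section A.3. It remains to construct functions that are hard for $\Omega(T\kappa\sqrt\alpha)$ steps in the Euclidean norm and for $\Omega(T\kappa)$ steps in the spectral norm.

We will apply Lemma 4 to discs of radius at least an inverse polynomial in $2\kappa$. By (1), the entry time then satisfies
$$n=O(\kappa\ln(2\kappa))\le T/2.\tag{6}$$
The starting point has $|\mathsf y_0|\le17\alpha N^2\le17$. If $\beta=0$, then $F$ does not depend on $V$, and we simply start at the $P$-coordinate of the center of the disc.

**Case 1: the Euclidean norm.** Put $b=1/(\alpha\kappa\eta)\ge1/\kappa$. If $b>c_1N$, then $\eta=O(1/(\kappa\sqrt\alpha))$ and (3) suffices. Otherwise, let
$$f(y,z)=\tfrac\kappa2y^2+\chi(z),\qquad z_0=0.$$
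While $z\le T$, write $y_k=\eta\mathsf y_k$ and $M^k=(P_k/b,-1)$. The iteration is (4) with the function $\varphi$ of Lemma 3, and
$$z_{k+1}-z_k=\frac{\eta b}{\sqrt{P_k^2+b^2}}.$$

On a nonzero antiperiodic orbit, $V$ takes both strict signs in every $2N$ steps. Lemma 4 therefore provides a start from which the state enters the disc of Lemma 3. Its initial gap is $O(\kappa+T)=O(T)$. By (6), $z\le T/2$ at entry. Each later step increases $z$ by at most
$$32\eta b/N=O\big(1/(\kappa\sqrt\alpha)\big).$$
For $\Omega(T\kappa\sqrt\alpha)$ steps, the iterates thus remain in the half-plane $z\le T$, where $|\nabla f|\ge1$.

**Case 2: the spectral norm.** Put $b_*=1/(\alpha\kappa\eta)$ and $K=\lfloor T\kappa/256\rfloor$. If $b_*>N^2/32$, then $\eta<128/\kappa$ and (3) suffices. Otherwise choose $m$ and $b$ as follows.

- If $b_*\le N/16$, take $m=0$ and $b=b_*$.
- If $b_*>N/16$, take $m=\lceil8b_*/N\rceil\le16b_*/N\le N/2$ and $b=b_m\ge mN/8\ge b_*$.

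In both cases,
$$\lambda:=\frac1{\alpha\eta b}\le\kappa,\qquad\frac{\eta m}N\le\frac{64}\kappa.$$

Let $y=(X_{11}-X_{22})/2$ and $z=(X_{11}+X_{22})/2$. For a small $s>0$, define
$$f(X)=\frac\lambda2y^2+\chi(z)+\frac s{2b}\,\chi(X_{13}+X_{24}-2K),$$
and start with $z=X_{13}=X_{24}=0$. During the first $K$ steps, the last term is in its linear region. For small $s$, it contributes $O(1)$ to the gap and to the derivative bounds.

While $z\le T$, the only possibly nonzero entries of $M^k$ are
$$(M_{11},M_{13})=\frac{(P_k-b,\,-s)}{2b},\qquad(M_{22},M_{24})=\frac{(-P_k-b,\,-s)}{2b},$$
where $P_k=\beta P_{k-1}+\mathsf y_k$ and $y_k=\eta\mathsf y_k$. The two rows are nonzero and orthogonal, so every LMO step normalizes them separately. With $\operatorname{sg}(x)=x/\sqrt{x^2+s^2}$, the iteration is (4) with
$$\varphi_s(P)=\tfrac12\big[\operatorname{sg}(P-b)+\operatorname{sg}(P+b)\big],\qquad z_{k+1}-z_k=\tfrac\eta2\big[\operatorname{sg}(P_k+b)-\operatorname{sg}(P_k-b)\big].$$
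As $s\to0$, these converge to $\varphi_0(P)=\operatorname{sign}(P)\mathbf 1_{|P|>b}$ and $\eta\mathbf 1_{|P_k|<b}$. The convergence is uniform at distance at least $1/32$ from $\pm b$.

By Lemma 2, $P^{(m)}$ is an orbit for $\varphi_0$. It stays at distance at least $1/16$ from $\pm b$, and it has $|P_k|<b$ at exactly $m$ of every $N$ consecutive times. Let $U$ be the disc of radius $\alpha/100$ about its state at time $0$. By (5), $U\subset\{|P|\le N^2\}$.

Under $\varphi_0$, as long as the deviation in $P$ is below $1/16$, the deviation in $V$ is multiplied by $\beta$ at each step. For orbits starting in $U$, the deviation in $P$ is therefore at most $\alpha/100+1/100\le1/50$ at all later times.

The disc $U$ and the number $n$ in Lemma 4 do not depend on $s$. As $s\to0$, the first $K$ forward steps from $U$ converge uniformly to those for $\varphi_0$. For $\beta>0$, so do the first $n$ backward steps from its center. Fix $s$ so small that Lemma 4 applies to $\varphi_s$, and so that within $K$ steps from $U$ the coordinate $z$ increases by at most $\eta m(K/N+1)+1$.

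Take the start given by Lemma 4. Its initial gap is $O(T)$. By (6) and (1), all iterates up to time $K$ satisfy
$$z_k\le\frac T2+\frac{64K}\kappa+N+1\le T.$$
On their convex hull, $\|\nabla f\|_\star\ge|\partial_{11}f+\partial_{22}f|=|\chi'(z)|=1$. ∎

## B PROOFS FOR THE UPPER BOUNDS

### B.1 Two Lemmas

Both lemmas concern Gluon-MVR-2 and hold for arbitrary estimator errors. Write
$$G_k=\nabla f(X^k),\qquad e_k=g^k-G_k,\qquad S_k=M^k/\alpha,\qquad X^{k+1}=X^k-\eta u_k.$$
Then $\|u_k\|\le1$ and $\langle S_k,u_k\rangle=\|S_k\|_\star$. With $S_{-1}:=S_0$, we have $S_k=\beta S_{k-1}+g^k$ for all $k\ge0$. The weights $w_{k,0}=\beta^k$ and $w_{k,j}=\alpha\beta^{k-j}$, $1\le j\le k$, sum to one and give
$$M^k=\sum_jw_{k,j}\,g^j,\qquad\bar X^k=\sum_jw_{k,j}X^j.$$

**Lemma 5.** *Under Assumption 1, in any norm,*
$$\|\nabla f(\bar X^k)\|_\star\le\|M^k\|_\star+\sum_jw_{k,j}\|e_j\|_\star+\frac{4H\eta^2}{\alpha^2},\tag{7}$$
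$$f(X^k)+\eta\sum_{j<k}\|M^j\|_\star\le f(X^0)+\frac\eta\alpha\|M^0\|_\star+\eta\sum_{j<k}\|e_j\|_\star+\frac{kL\eta^2}2.\tag{8}$$

*Proof.* Expand each $G_j$ about $\bar X^k$. The linear terms cancel in the weighted sum. The remainder has dual norm at most
$$\frac H2\sum_jw_{k,j}\|X^j-\bar X^k\|^2\le2H\sum_jw_{k,j}\|X^j-X^k\|^2\le2H\eta^2\cdot\frac2{\alpha^2}.$$
The last step bounds the second moment of a truncated geometric variable. This proves (7).

For (8), smoothness gives
$$f(X^{j+1})\le f(X^j)-\eta\langle g^j,u_j\rangle+\eta\|e_j\|_\star+L\eta^2/2.$$
Substitute $\langle g^j,u_j\rangle\ge\|S_j\|_\star-\beta\|S_{j-1}\|_\star$ and sum over $j<k$. ∎

**Lemma 6.** *Under Assumptions 1 and 2, there are constants $\Gamma,C$, depending only on $\Lambda$, such that the following holds. Let $I=\{k_0,\dots,K\}$ have $n\ge\Gamma/\alpha$ elements. Suppose that $|e_k|\le\bar e$ on $I$, and that $|g^k-g^{k-1}|\le\ell$ for $1\le k\le K$, where $\ell\ge L\eta$. Then*
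$$\min_{k\in I}\|M^k\|_\star\le C\left(\frac{f(X^{k_0})-\inf f}{\eta n}+\frac\ell{\alpha^2n}+\sqrt\alpha\,\ell+H\eta^2+\bar e\right).$$

*Proof.* We choose $\Gamma\ge5$ at the end. The constants in $O(\cdot)$ depend on $\Lambda$ but not on $\Gamma$. Put $\varrho=\Gamma\ell/\sqrt\alpha$. If $|S_k|<\varrho$ for some $k\in I$, then $\|M^k\|_\star\le\Lambda\Gamma\sqrt\alpha\,\ell$ and we are done. Assume therefore that $|S_k|\ge\varrho$ on $I$. In particular, $u_k=\nabla h(S_k)$ there.

**Step 1: increments of the momentum.** Let $V_k=S_k-S_{k-1}$. Then $V_0=0$ and $V_k=\beta V_{k-1}+g^k-g^{k-1}$, so
$$|V_k|\le\ell/\alpha,\qquad|V_{k+1}-V_k|\le2\ell.\tag{9}$$
Define
$$\Sigma_0=\sum_{k\in I}|S_k|,\qquad\Sigma=\Sigma_0+\frac{2\Gamma^2\ell}{\alpha^3},\qquad\mathcal B=\max_{k\in I}|S_k|.$$
Note that $n\le\Sigma/\varrho$ and $\ell\le\mathcal B$. Average $|S_k|$ over $\lceil\Gamma/\alpha\rceil$ consecutive indices of $I$ that include a maximizer. By (9),
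$$\mathcal B\le\frac\alpha\Gamma\Sigma_0+\frac{2\Gamma\ell}{\alpha^2}=\frac{\alpha\Sigma}\Gamma.\tag{10}$$

In the rest of this step, sums run over $k_0<k\le K$. Summation by parts, (9) and (10) give
$$\sum|V_k|^2=\sum\langle V_k,S_k-S_{k-1}\rangle\le\frac{2\ell\mathcal B}\alpha+2\ell\Sigma_0\le4\ell\Sigma.$$
By the Cauchy–Schwarz inequality,
$$\sum(|V_k|+\ell)\le2\sqrt{n\ell\Sigma}+n\ell\le3\Gamma^{-1/2}\Sigma.\tag{11}$$

We also need a weighted fourth-power bound. The function $\psi(S)=\sqrt{\varrho^2+|S|^2}$ satisfies $|\nabla\psi|\le1$ and $\nabla^2\psi\succeq\varrho^2\psi^{-3}\,\mathrm{Id}$. On the segment $[S_{k-1},S_k]$, we have $\psi\le2(|S_k|+|V_k|)$. Hence
$$\frac{\varrho^2|V_k|^4}{8(|S_k|+|V_k|)^3}\le\big\langle\nabla\psi(S_k)-\nabla\psi(S_{k-1}),\ |V_k|^2V_k\big\rangle.$$
Consecutive values of $|V_k|^2V_k$ differ by at most $6\ell\max\{|V_k|^2,|V_{k+1}|^2\}$. Summing by parts again, we obtain
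$$\sum\frac{|V_k|^4}{(|S_k|+|V_k|)^3}=O\Big(\frac{\ell\sum|V_k|^2+\ell^3/\alpha^3}{\varrho^2}\Big)=O\Big(\frac{\ell^2\Sigma}{\varrho^2}\Big)=O\Big(\frac{\alpha\Sigma}{\Gamma^2}\Big).\tag{12}$$

**Step 2: cancellation in the trapezoidal rule.** From now on, sums run over $k_0+2\le k\le K-2$. Define
$$\tau(S,S')=\tfrac12\langle\nabla h(S)+\nabla h(S'),S'-S\rangle-h(S')+h(S),$$
$$R_k=4\tau(S_{k-1},S_k)+4\tau(S_k,S_{k+1})-\tau(S_{k-1},S_{k+1}).$$
Let $r_k=|V_k|+2\ell$, so that $S_{k-1}$ and $S_{k+1}$ lie within distance $r_k$ of $S_k$. If $r_k>|S_k|/2$, we use $R_k=O(r_k)$, which holds because $h$ is $\Lambda$-Lipschitz.

If $r_k\le|S_k|/2$, we use
$$\tau(S,S')=\tfrac12\int_0^1t(1-t)\,D^3h\big(S+t(S'-S)\big)[S'-S]^3\,dt.$$
Replacing $D^3h$ by its value at $S_k$ changes $R_k$ by $O(r_k^4/|S_k|^3)$. By the identity $4x^3+4y^3-(x+y)^3=3(x+y)(x-y)^2$, what remains is
$$\tfrac14D^3h(S_k)\big[V_k+V_{k+1},\ V_{k+1}-V_k,\ V_{k+1}-V_k\big]=O(\ell^2/\varrho).$$
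In both cases, using $\ell\le\varrho$,
$$R_k=O\Big(\frac{\ell^2}\varrho+\frac{r_k^4}{(|S_k|+r_k)^3}\Big)=O\Big(\frac{\ell^2}\varrho+\frac{|V_k|^4}{(|S_k|+|V_k|)^3}\Big).$$
Together with (12) and $n\le\Sigma/\varrho$, this gives $\sum|R_k|=O(\alpha\Sigma/\Gamma^2)$.

For a sequence $x$, define
$$(\mathcal Ax)_k=\tfrac12(x_k+x_{k+1})-\tfrac1{12}\big[(x_{k+2}-x_{k+1})-(x_k-x_{k-1})\big].$$
Then $12(\mathcal AV)_k=8(S_{k+1}-S_{k-1})-(S_{k+2}-S_{k-2})$. For $i=1,2$, shifting indices and telescoping the values of $h$ gives
$$\sum\langle S_{k+i}-S_{k-i},u_k\rangle=\sum\langle S_{k+i}-S_k,u_k+u_{k+i}\rangle+O(\mathcal B)=2\sum\tau(S_k,S_{k+i})+O(\mathcal B).$$
Therefore, by (10),
$$\sum\langle(\mathcal AV)_k,u_k\rangle=\tfrac16\sum R_k+O(\mathcal B)=O(\alpha\Sigma/\Gamma).\tag{13}$$

**Step 3: decrease of the objective.** Since the Hessian is Lipschitz,
$$\tfrac12\langle G_k+G_{k+1},u_k\rangle=\frac{f(X^k)-f(X^{k+1})}\eta+O(H\eta^2).$$
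Put $J_k=\langle G_k-G_{k-1},u_k\rangle$, so that $|J_k|\le\ell$. The symmetry of $\nabla^2f(X^{k+1})$ gives
$$\langle G_{k+2}-G_{k+1},u_k\rangle=-\eta\langle\nabla^2f(X^{k+1})u_{k+1},u_k\rangle+O(H\eta^2)=J_{k+1}+O(H\eta^2).$$
The correction in $\mathcal A$ thus telescopes, and
$$\sum\langle(\mathcal AG)_k,u_k\rangle=\frac{f(X^{k_0+2})-f(X^{K-1})}\eta+O(nH\eta^2+\ell).$$
Also $f(X^{k_0+2})-f(X^{k_0})\le2\eta\|G_{k_0+1}\|_\star+L\eta^2=\eta\,O(\mathcal B+\bar e)$. Hence
$$\sum\langle(\mathcal AG)_k,u_k\rangle\le\frac{f(X^{k_0})-\inf f}\eta+O(nH\eta^2+\mathcal B+\bar e).\tag{14}$$

On the other hand, $G_k=V_k+\alpha S_{k-1}-e_k$, and $(\mathcal AS)_{k-1}=S_k+O(|V_k|+\ell)$ by (9). Since $\langle S_k,u_k\rangle\ge|S_k|$, the bounds (10), (11) and (13) yield
$$\sum\langle(\mathcal AG)_k,u_k\rangle\ge\alpha\Sigma_0-O(\Gamma^{-1/2})\,\alpha\Sigma-O(n\bar e).$$
Combine this with (14), and bound $\mathcal B$ by (10). Choose $\Gamma$ so large that the total coefficient of $\alpha\Sigma$ is at most $1/2$. Then
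$$\frac\alpha2\Sigma_0\le\frac{f(X^{k_0})-\inf f}\eta+\frac{\Gamma^2\ell}{\alpha^2}+O\big(n(H\eta^2+\bar e)\big).$$
The claim follows from $\min_{k\in I}\|M^k\|_\star\le\Lambda\alpha\Sigma_0/n$. ∎

### B.2 Proof of Theorem 2

Here $e_k=0$. Smoothness gives $\|M^0\|_\star\le\sqrt{2L\Delta}$, and hence
$$\frac\eta\alpha\|M^0\|_\star\le\Delta+\frac{L\eta^2}{2\alpha^2}.$$
Part 1 follows from (8) with $k=K$, together with (7). Part 2 follows from Lemma 6 with $k_0=0$, $\ell=L\eta$ and $\bar e=0$, again together with (7). ∎

### B.3 Proof of Theorem 3

We use the following case of Pinelis (1994, Theorem 3.5). If martingale differences $D_j$ in a Hilbert space satisfy $|D_j|\le a_j$ almost surely, then
$$\Pr\Big(\Big|\sum_jD_j\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ja_j^2}\Big).$$

Let $\bar\zeta_k$ be the average noise in batch $k$. The MVR recursion reads
$$e_k=(1-q)e_{k-1}+q\bar\zeta_k(X^k)+(1-q)\big(\bar\zeta_k(X^k)-\bar\zeta_k(X^{k-1})\big).$$
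Thus $e_k-(1-q)^ke_0$ is a sum of martingale differences, one for each sample. A sample in batch $j$ contributes at most $(1-q)^{k-j}(q\sigma+\delta\eta)/B$ in norm. Since $q=\eta$, the squares of these bounds sum to at most $(\sigma+\delta)^2\eta/B$. If $C$ is large in terms of $c$, a union bound shows that with probability at least $1-\epsilon$,
$$|e_k-(1-q)^ke_0|\le c\epsilon\qquad\text{for all }k\le K.$$

Work on this event, and recall that $|e_0|\le\sigma$. Put $k_0=\lceil2q^{-1}\ln(1/\epsilon)\rceil$. For small $\epsilon$, we have $k_0\le K/2$, $K/2\ge\Gamma/\alpha$ and $\alpha\ge2q$. We also have the following four estimates.

1. For all $1\le k\le K$, $|g^k-g^{k-1}|\le L\eta+q\sigma+2c\epsilon\le\ell:=(L+\sigma+1)\eta$.
2. For $k\ge k_0$, $|e_k|\le c\epsilon+\sigma\epsilon^2\le2c\epsilon$.
3. Since $\alpha\ge2q$, we have $\sum_jw_{k,j}(1-q)^j\le2(1-q)^k$. Hence $\sum_jw_{k,j}|e_j|\le2c\epsilon$ for $k\ge k_0$.
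4. By (8),
$$f(X^{k_0})-\inf f\le\Delta+\frac\eta\alpha\big(\sqrt{2L\Delta}+\Lambda\sigma\big)+\Lambda\sigma+k_0\big(\Lambda c\epsilon\eta+L\eta^2\big)\le\Delta+\Lambda\sigma+1.$$

Lemma 6 and (7) now give
$$\|\nabla f(\bar X^{\hat k})\|_\star=O\Big(\frac1{\eta K}+\frac\eta{\alpha^2K}+\sqrt\alpha\,\eta+\frac{\eta^2}{\alpha^2}+c\epsilon\Big)=O\Big(\frac\epsilon{cC}+\epsilon^2+c\epsilon\Big),$$
with an implied constant independent of $c\le1$ and $C\ge1$. Choosing first $c$ small and then $C$ large makes the right-hand side at most $\epsilon$ for all small $\epsilon$. ∎
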